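# THE CHOICE OF HESSIAN FACTORIZATION IN MAXIMUM WEIGHT BASIS PRECONDITIONING FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much the maximum weight basis preconditioner for the augmented normal equation of convex quadratic programming [Z. Lu, R. D. C. Monteiro, and J. W. O'Neal, *SIAM J. Optim.*, 17 (2006), pp. 287–310] can be improved by choosing the factorization $Q=VE^2V^T$ of the Hessian. We measure a factorization by the supremum $K$, over all primal-dual scalings, of the largest eigenvalue of the preconditioned matrix. For positive definite $Q$, this is the worst condition number, and we construct a factorization with $K\le C_A\,\kappa(Q)^{1/2}$. The constant $C_A$ depends only on the constraint matrix and contains a factor exponential in the number $n$ of variables. We show that the exponent $1/2$ cannot be lowered, even for network flow problems on which a natural factorization-independent condition number $\chi$ is $\mathcal O(n)$. For these problems the best $K$ is unbounded on a fixed network with 37 arcs, and it is exponential in $n$ for data of polynomial size. We then give a one-pass greedy preconditioner that needs no factorization of $Q$, but uses a Cholesky factor of order at most $r=\operatorname{rank}Q$. It yields a condition number of at most $n\min\{3(r+1)\chi^2,5K^2\}$, where $K$ refers to any factorization; this is $\mathcal O(n^4)$ on the networks above. Under the usual assumption on the starting point, a uniformly bounded number of inner iterations then produces a search direction satisfying both the primal and the dual residual equations exactly.

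**Key words.** convex quadratic programming, interior-point methods, augmented normal equation, maximum weight basis preconditioner, separable reformulation, condition number, inexact search directions

**AMS subject classifications.** 65F08, 65F10, 65F35, 90C20, 90C51

## 1. Introduction.

In this paper we study how the representation of the Hessian affects basis preconditioning in interior-point methods for the convex quadratic programming (CQP) problem

$$\min_x\left\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\right\}. \tag{1}$$

Throughout, $A\in\Re^{m\times n}$ has full row rank, $1\le m<n$, and $Q$ is symmetric positive semidefinite of rank $r$.

Lu, Monteiro, and O'Neal [8] solve (1) by a primal-dual infeasible path-following (PDIPF) algorithm whose input includes a factorization $Q=VE^2V^T$, with $V\in\Re^{n\times l}$ and $E$ positive diagonal. Its search directions come from the *augmented normal equation* (ANE), whose matrix is $\tilde A\tilde D^2\tilde A^T$, where

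$$\tilde A=\begin{pmatrix}A&0\\V^T&I\end{pmatrix},\qquad \tilde D=\begin{pmatrix}D&0\\0&E^{-1}\end{pmatrix},\qquad D=X^{1/2}S^{-1/2}. \tag{2}$$

The ANE is solved iteratively with the maximum weight basis (MWB) preconditioner. By a theorem of Monteiro, O'Neal, and Tsuchiya [13], the resulting condition number is bounded at every iterate by a constant $\varphi_{\tilde A}^2$. The inexact solve leaves an error in the dual equation, and the bound obtained for the dual residual is $\mathcal O(\sqrt\mu)$, where $\mu=x^Ts/n$.

Problem (1) does not determine $V$ and $E$, yet the preconditioner depends on both. This suggests the question of the present paper: *how good is the MWB preconditioner for the best factorization, and is anything lost by factoring at all?*

Let $K$ be the supremum over $D$ of the largest eigenvalue of the preconditioned matrix. It is at most $\varphi_{\tilde A}^2$, and for positive definite $Q$ it is exactly the worst condition number. We compare $K$ with the length $\chi(A,Q)$ of the longest normalized edge direction of the active-set method. The latter involves no factorization and is at most $\varphi_{\tilde A}$ for every factorization. Our answer has three parts.

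(i) Every positive definite $Q$ has a factorization with $K\le C_A\,\kappa(Q)^{1/2}$, and no smaller exponent is valid for all $A$ (Theorems 2.2 and 2.3).

(ii) The loss from factoring can be arbitrarily large. There are network flow problems with $\chi(A,Q)\le84n$ on which the best $K$ admits no bound in terms of $n$. This remains so if auxiliary variables and a diagonal rescaling of $x$ are allowed (Theorem 2.3).

(iii) The loss can be avoided. Replacing the independence test of the MWB algorithm by a curvature test gives a condition number of at most $n\min\{3(r+1)\chi(A,Q)^2,5K^2\}$, for the $K$ of any factorization (Theorem 3.2). Under the starting point assumption of [8], the corresponding PDIPF algorithm keeps both residuals at $\mathcal O(\mu)$ (Theorem 3.5). It needs the Cholesky factor of a reduced Hessian of order at most $r$.

The MWB preconditioner originates in [15, 17, 20], and the approach of [8] is extended to a larger class of preconditioners in [9]. Bounds that are uniform in the weights of a given decomposition of the objective also appear in Forsgren and Sporre [4], for projection operators, and in Cui, Li, and Miao [2], for the exact solution of separable problems. We know of no earlier work that optimizes such bounds over the decomposition or proves a lower bound for all decompositions.

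For linear programming (LP), data-independent condition numbers are obtained from maximum volume bases [19] and from sketching [1]. Our lower bound does not apply to these devices, nor to preconditioners based on regularization [6]. A maximum volume basis of $\tilde A$, used in the recipe of [8], still leaves the error in the dual equation. Directions whose whole error lies in the complementarity equation are constructed for LP in [12] and are assumed for CQP in [5]. They are computed for CQP in [21], with a condition number bound that grows as $\mu\to0$. We obtain them with a bound independent of the iterate and, after exchange steps, with a bound depending only on the dimensions.

Several of our tools are borrowed. The bases of section 3 consist of the basic and superbasic variables of [14] and are called second-order consistent in [3]. The exchange step is the maximum volume principle of [10, 16, 19]. Proposition 2.1 uses an argument familiar from separable sensitivity analysis [7]. Our networks follow the idea, due to von Staudt and developed by Mnëv [11], of encoding a polynomial equation by linear dependences.

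Section 2 states the results on factorizations, and section 3 presents the new preconditioner and search direction. The longer proofs are collected in section 4, and section 5 discusses limitations and open questions.

**1.1. Terminology and notation.** Norms are Euclidean unless marked otherwise, $e$ is the vector of ones, and $X,S,D,\tilde D$ are the diagonal matrices of $x,s,d,\tilde d$. Subscripts by index sets select entries of a vector or columns of a matrix. We write $\lambda_{\max}$ and $\kappa$ for the largest eigenvalue and the spectral condition number, and $\preceq$ for the semidefinite order. For a matrix $C$ of full row rank, $\bar\chi_C$ and $\varphi_C$ are the maxima of $\|B^{-1}C\|$ and $\|B^{-1}C\|_F$ over the bases $B$ of $C$. For $\mathcal F\subseteq\{1,\dots,n\}$ we put

$$\mathcal L_{\mathcal F}:=\{u\in\Re^n:\ Au=0,\ u_i=0\text{ for }i\notin\mathcal F\}.$$

A set $\mathcal N$ *parametrizes* a subspace $\mathcal K\subseteq\Re^n$ if $u\mapsto u_{\mathcal N}$ is a bijection from $\mathcal K$ onto $\Re^{|\mathcal N|}$. Every subspace has such a set.

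## 2. The best factorization for the ANE.

Subsection 2.1 defines the quantities $K$ and $\chi$. Subsection 2.2 states upper and lower bounds on the best value of $K$.

### 2.1. Liftings and two condition numbers.

Our lower bound covers separable reformulations more general than (2), so we define these first.

DEFINITION 1. *A* lifting *of $(A,Q)$ consists of a matrix $\tilde A$ of full row rank with $n+l$ columns and an $l\times l$ positive diagonal matrix $E$ such that, for every $u\in\Re^n$,*

$$\min_z\{\|Ez\|^2:\ \tilde A(u,z)=0\}=\begin{cases}u^TQu&\text{if }Au=0,\\+\infty&\text{otherwise.}\end{cases} \tag{3}$$

Every factorization gives a lifting through (2), with $z=-V^Tu$.

Given a lifting and $d\in\Re^n_{++}$, set $\tilde d=(d,E^{-1}e)$. The MWB algorithm scans the columns of $\tilde A$ in nonincreasing order of $\tilde d$, with ties broken by any rule, and keeps each column that is independent of those already kept. Thus each nonbasic column is a combination of basic columns scanned before it. Equivalently, on $\ker\tilde A$ each basic coordinate is a linear function of the nonbasic coordinates scanned after it.

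Let $B=\tilde A_{\mathcal B}$ be the resulting basis and $\tilde T=\mathrm{Diag}(\tilde d_{\mathcal B})^{-1}B^{-1}$. The preconditioned matrix is

$$\tilde W=\tilde T\tilde A\tilde D^2\tilde A^T\tilde T^T=I+GG^T,$$

where $G$ consists of the nonbasic columns of $\tilde T\tilde A\tilde D$. For $(u,z)\in\ker\tilde A$, let $\pi(u,z)$ be the sum of the squares of the nonbasic entries of $(D^{-1}u,Ez)$. The basic part of this vector is $-G$ times its nonbasic part. Hence $\lambda_{\max}(\tilde W)$ is the least $K$ for which

$$\|D^{-1}u\|^2+\|Ez\|^2\le K\,\pi(u,z)\qquad\forall\,(u,z)\in\ker\tilde A. \tag{4}$$

We define

$$K(\tilde A,E):=\sup\{\lambda_{\max}(\tilde W):\ d\in\Re^n_{++}\}. \tag{5}$$

By [8, Proposition 3.1], $1\le K(\tilde A,E)\le\varphi_{\tilde A}^2$. For a factorization of a positive definite $Q$ we have $l\ge n$, so $G$ has more rows than columns. In that case the smallest eigenvalue of $\tilde W$ is 1, and $K(\tilde A,E)=\sup_d\kappa(\tilde W)$.

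The second condition number depends only on $(A,Q)$. Call $\mathcal F$ *regular* if $Q$ is positive definite on $\mathcal L_{\mathcal F}$. For regular $\mathcal F$ and $j\notin\mathcal F$, let

$$\rho(\mathcal F,j):=\min\{u^TQu:\ u\in\mathcal L_{\mathcal F\cup\{j\}},\ u_j=1\}. \tag{6}$$

This value is $+\infty$ if $A_j\notin\operatorname{range}A_{\mathcal F}$. Otherwise (6) has a unique minimizer $u(\mathcal F,j)$, which is $Q$-orthogonal to $\mathcal L_{\mathcal F}$. It is the direction along which an active-set method releases $x_j$. Put

$$\chi(A,Q):=\max\{\|u(\mathcal F,j)\|:\ \mathcal F\text{ regular},\ j\notin\mathcal F,\ \rho(\mathcal F,j)<\infty\}\ \ge1. \tag{7}$$

PROPOSITION 2.1. *Every lifting satisfies $\chi(A,Q)\le\bar\chi_{\tilde A}\le\varphi_{\tilde A}$.*

*Proof.* Let $u=u(\mathcal F,j)$, and let $z$ attain (3). By [18], $(u,z)$ is a sum of nonzero vectors of $\ker\tilde A$ that have minimal support and agree with $(u,z)$ in sign wherever they are nonzero.

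Suppose that a term $(u',z')$ has $u'_j=0$. Removing it preserves feasibility in (6), and it decreases $\|Ez\|$ unless $z'=0$. Hence $z'=0$ and $u'^TQu'=0$. Since $u'\in\mathcal L_{\mathcal F}$, we get $u'=0$, a contradiction.

Thus $(u,z)$ is a convex combination of minimal-support vectors whose $j$th entry is 1. Each of these has squared norm $1+\|B^{-1}\tilde A_j\|^2\le\|B^{-1}\tilde A\|^2$ for some basis $B$. This proves the first inequality, and the second is immediate. ∎

### 2.2. Upper and lower bounds.

The next two theorems are proved in subsections 4.1 and 4.2.

THEOREM 2.2. *If $Q$ is positive definite, then it has a factorization with $l=2n$ for which*

$$K(\tilde A,E)\le2^{\mathcal O(n)}\,\bar\chi_A^2\,\kappa(Q)^{1/2}.$$

THEOREM 2.3. *Let $k\ge3$ be an integer and $n=12k+1$. There is a connected digraph with $n$ arcs whose node-arc incidence matrix $A$, with one row deleted, has the following property. For each $t\in(0,1/4]$ there is a positive definite $Q$ with $\kappa(Q)=1+t^{-k}$ such that, with*

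$$K_0:=\frac{t^{1-k/2}}{140\sqrt n},$$

(a) $\chi(A,Q)\le84n$;

(b) *every lifting of $(A,Q)$ has $K(\tilde A,E)\ge K_0$;*

(c) *for every positive diagonal $\Sigma$, every lifting of $(A\Sigma,\Sigma Q\Sigma)$ has $K(\tilde A,E)\ge K_0^{2/3}$.*

For fixed $k$ and $t\to0$, the bound $K_0$ has order $\kappa(Q)^{1/2-1/k}$. The exponent in Theorem 2.2 is therefore optimal, even if the constant may depend on $A$ in an arbitrary way.

Taking $k=3$, so that $n=37$, shows that neither the best $K$ nor the best $\varphi_{\tilde A}$ is bounded in terms of $A$ and an upper bound on $\chi(A,Q)$. Taking $t=1/4$ gives matrices $Q$ with rational entries of $\mathcal O(n)$ bits for which every factorization has $\sup_d\kappa(\tilde W)\ge2^{\Omega(n)}$.

## 3. Determining a search direction without a factorization.

We now show that the difficulty in Theorem 2.3 comes from the reformulation. Subsection 3.1 builds a preconditioner directly from $A$ and $Q$, and subsection 3.2 uses it in the PDIPF algorithm.

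### 3.1. A greedy preconditioner.

A *$Q$-basis* is a regular set $\mathcal F$ with $\operatorname{rank}A_{\mathcal F}=m$. It satisfies $|\mathcal F|-m=\dim\mathcal L_{\mathcal F}\le r$.

Fix a $Q$-basis $\mathcal F$ with complement $\mathcal N$, and fix $d\in\Re^n_{++}$. Let the columns of $Z_1$ be a $Q$-orthonormal basis of $\mathcal L_{\mathcal F}$, and let $Z_2$ have the columns $d_ju(\mathcal F,j)$, $j\in\mathcal N$. The columns of $Z=(Z_1\ Z_2)$ form a basis of $\ker A$. With the rows of $Z$ ordered as $(\mathcal F,\mathcal N)$, we have

$$D^{-1}Z=\begin{pmatrix}P&T\\0&I\end{pmatrix},\qquad Z^TQZ=\begin{pmatrix}I&0\\0&R\end{pmatrix} \tag{8}$$

for some $P$, $T$, and $R\succeq0$. Our preconditioned matrix is

$$W:=Z^T(Q+D^{-2})Z=I+(P\ \ T)^T(P\ \ T)+\begin{pmatrix}0&0\\0&R\end{pmatrix}. \tag{9}$$

Put $\Lambda:=\lambda_{\max}(W)$, which does not depend on the choice of $Z_1$. Since $W\succeq I$, we have $\kappa(W)\le\Lambda$.

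LEMMA 3.1. *Let $\mathcal H$ be the $n$-dimensional space of pairs $(\hat u,\hat v)=(D^{-1}u,Dv)$ with $Au=0$ and $v-Qu\in\operatorname{range}A^T$. A set $\mathcal F$ with complement $\mathcal N$ is a $Q$-basis if and only if $(\hat u,\hat v)\mapsto(\hat v_{\mathcal F},\hat u_{\mathcal N})$ is injective on $\mathcal H$. In that case, on $\mathcal H$,*

$$\begin{pmatrix}\hat u_{\mathcal F}\\\hat v_{\mathcal N}\end{pmatrix}=M\begin{pmatrix}\hat v_{\mathcal F}\\\hat u_{\mathcal N}\end{pmatrix},\qquad M:=\begin{pmatrix}PP^T&T\\-T^T&R\end{pmatrix}, \tag{10}$$

*and $1+\|M\|\le2\Lambda$.*

*Proof.* If $\mathcal F$ is not regular, some nonzero $u\in\mathcal L_{\mathcal F}$ has $Qu=0$, and the pair with $v=0$ violates injectivity. If $\operatorname{rank}A_{\mathcal F}<m$, some nonzero $v\in\operatorname{range}A^T$ vanishes on $\mathcal F$, and the pair with $u=0$ violates it.

Now let $\mathcal F$ be a $Q$-basis, and write $u=Z(a,\hat u_{\mathcal N})$. By (8), the equation $Z^Tv=Z^TQu$ reads $P^T\hat v_{\mathcal F}=a$ and $T^T\hat v_{\mathcal F}+\hat v_{\mathcal N}=R\hat u_{\mathcal N}$. Together with $\hat u_{\mathcal F}=Pa+T\hat u_{\mathcal N}$, this gives (10) and hence injectivity. By (9), the numbers $\|P\|^2$, $\|T\|^2$, and $\|R\|$ are at most $\Lambda-1$, so $\|M\|\le\Lambda-1+\sqrt\Lambda\le2\Lambda-1$. ∎

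We choose $\mathcal F$ in a single pass.

**Greedy $Q$-basis algorithm.**

**Start:** Given $A$, $Q$, and $d\in\Re^n_{++}$,

1. Number the variables so that $d_1\ge\dots\ge d_n$, and set $\mathcal F=\emptyset$.
2. **For** $j=1,\dots,n$ **do:** if $d_j^2\,\rho(\mathcal F,j)>1$, set $\mathcal F\leftarrow\mathcal F\cup\{j\}$.

**end**

Adding an index with $\rho>0$ preserves regularity, and every rejected column of $A$ lies in $\operatorname{range}A_{\mathcal F}$. The output is therefore a $Q$-basis.

The indices with $\rho=\infty$ form the MWB of $A$, so for $Q=0$ we recover the MWB algorithm. The finite values of $\rho$ are the candidate pivots in a Cholesky factorization of the reduced Hessian for that basis, in which rejected pivots are skipped. At most $r$ pivots are taken. Products with $Z$ and $Z^T$ require only the basis of $A$, this Cholesky factor, and products with $A$, $A^T$, and $Q$.

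The following theorem is proved in subsection 4.3.

THEOREM 3.2. *Let $K_*$ be the infimum of $K(\tilde A,E)$ over all liftings of $(A,Q)$. For every $d\in\Re^n_{++}$, the greedy $Q$-basis satisfies*

$$\kappa(W)\le\Lambda\le n\min\{3(r+1)\chi(A,Q)^2,\ 5K_*^2\}.$$

Thus the greedy rule is polynomially bounded in terms of the best factorization without knowing it. No bound holds in the other direction, since $\Lambda=\mathcal O(n^4)$ on the problems of Theorem 2.3.

If $M$ is formed explicitly, the dependence on $\chi$ can be moved into a logarithm. Index the rows and columns of $M$ by the variables. An *exchange* selects a set $\mathcal I$ with $|\mathcal I|\le2$ whose principal minor $\det M_{\mathcal{II}}$ exceeds 2, and replaces $\mathcal F$ by the symmetric difference $\mathcal F\triangle\mathcal I$.

PROPOSITION 3.3. *Exchanges produce $Q$-bases. Starting from the greedy $Q$-basis, at most $\mathcal O((m+r)\log(n\chi(A,Q)))$ successive exchanges are possible. When none is possible, $\Lambda\le5n(m+r)$.*

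*Proof.* On $\mathcal H$, the map from the old coordinates $(\hat v_{\mathcal F},\hat u_{\mathcal N})$ to the new ones has the rows of $M$ on $\mathcal I$ and the rows of the identity elsewhere. Its determinant is $\det M_{\mathcal{II}}\ne0$, so the new set is a $Q$-basis by Lemma 3.1. Call its matrix $M'$. The map $(\hat u,\hat v)\mapsto\hat u+\hat v$ has matrix $I+M$ in the old coordinates and $I+M'$ in the new ones. Hence

$$\det(I+M)=\det(I+M')\det M_{\mathcal{II}}.$$

We always have $|\det(I+M)|\ge1$, because $M+M^T\succeq0$. Also $\operatorname{rank}M\le2|\mathcal F|+r\le3(m+r)$, so $|\det(I+M)|\le(2\Lambda)^{3(m+r)}$. Theorem 3.2 now bounds the number of exchanges.

When no exchange is possible, $M_{ii}\le2$ and $T_{ij}^2\le2$ for all $i,j$. Then (9) gives $\Lambda\le1+\operatorname{tr}M+\|T\|_F^2\le1+2n+2n(m+r)\le5n(m+r)$. ∎

### 3.2. A search direction with exact residual equations.

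For $w=(x,s,y)$, let $r_p=Ax-b$ and $r_d=A^Ty+s-Qx-c$. Fix constants $\gamma\in(0,1)$ and $\sigma\in(0,4/5)$. In this subsection we use the following hypothesis from [8].

*Assumption* 1. Problem (1) has a primal-dual optimal solution $w^*$. The starting point $w^0$ satisfies $(x^0,s^0)>0$, $X^0s^0\ge(1-\gamma)\mu_0e$, and $(x^0,s^0)\ge(x^*,s^*)$.

The neighborhood $\mathcal N_{w^0}(\gamma)$ consists of the points with $(x,s)>0$, $Xs\ge(1-\gamma)\mu e$, and $(r_p,r_d)=\eta(r_p^0,r_d^0)$ for some $0\le\eta\le\min\{1,\mu/\mu_0\}$. An outer iteration finds $\Delta w$ such that

$$A\Delta x=-r_p,\qquad A^T\Delta y+\Delta s-Q\Delta x=-r_d, \tag{11}$$

$$S\Delta x+X\Delta s=-Xs+\sigma\mu e-p,\qquad\|p\|_\infty\le\gamma\sigma\mu/4. \tag{12}$$

It then minimizes $\mu$ over the longest initial part of the segment $[w,w+\Delta w]$ that lies in the neighborhood.

PROPOSITION 3.4 (see [8, Theorem 2.2 and Lemma 4.2]). *Under Assumption 1, $\mathcal O(n^2\log(1/\epsilon))$ outer iterations reduce $\mu$ and $\|(r_p,r_d)\|$ to at most $\epsilon$ times their initial values. Moreover, $\eta(x^Ts^0+s^Tx^0)\le4n\mu$ on $\mathcal N_{w^0}(\gamma)$.*

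In the notation of [8], this is the case $z=-E^2V^Tx$, $q=0$, and $\theta=1$. The factorization then enters only the analysis.

It remains to compute $\Delta w$. By Lemma 3.1, system (11) has a unique solution for any prescribed $(\Delta s_{\mathcal F},\Delta x_{\mathcal N})$. That solution is found with the same two factors that are used to apply $Z$.

**Search direction algorithm.**

**Start:** Given $w\in\mathcal N_{w^0}(\gamma)$ and a $Q$-basis $\mathcal F$, set $D=X^{1/2}S^{-1/2}$ and $h=(XS)^{-1/2}(\sigma\mu e-Xs)$.

1. Let $(\bar u,\bar v)$ be the $(\Delta x,\Delta s)$ part of the solution of (11) with $\Delta s_{\mathcal F}=0$ and $\Delta x_{\mathcal N}=0$. Set $g=h-D^{-1}\bar u-D\bar v$.
2. Apply an iterative solver to $W\xi=Z^TD^{-1}g$, starting from $\xi=0$. Partition $\xi=(\xi_1,\xi_2)$ and the residual $f=Z^TD^{-1}g-W\xi=(f_1,f_2)$ like the columns of $Z$. Stop when
$$p:=(XS)^{1/2}(-Pf_1,\ f_2) \tag{13}$$
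satisfies $\|p\|_\infty\le\gamma\sigma\mu/4$.
3. Return the solution of (11) with $(D\Delta s)_{\mathcal F}=g_{\mathcal F}-P\xi_1-T\xi_2$ and $(D^{-1}\Delta x)_{\mathcal N}=\xi_2$.

**end**

THEOREM 3.5. *Under Assumption 1, the output satisfies (11) and (12). Step 2 stops within $\mathcal O(\Lambda\log(n\Lambda))$ iterations of steepest descent (SD), or $\mathcal O(\sqrt\Lambda\log(n\Lambda))$ iterations of the conjugate gradient (CG) method.*

The proof is in subsection 4.4. With the greedy $Q$-basis, Theorem 3.2 bounds these counts in terms of $(A,Q)$ alone. After the exchanges of Proposition 3.3, the bounds depend only on $m$, $n$, and $r$. In both cases $\|(r_p,r_d)\|\le(\mu/\mu_0)\|(r_p^0,r_d^0)\|$ at every iterate.

## 4. Technical results.

We prove Theorems 2.2, 2.3, 3.2, and 3.5, in this order.

### 4.1. Proof of Theorem 2.2.

After a common rescaling of $Q$, $E^2$, and $D^{-2}$, we may assume that $\tau^2I\preceq Q\preceq I$, where $\tau=\kappa(Q)^{-1/2}$. The matrix $\hat Q:=\tau Q^{1/2}$ satisfies

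$$\hat Q\preceq Q,\qquad\hat Q\preceq\tau I,\qquad Q+\tau I\preceq2\hat Q/\tau. \tag{14}$$

LEMMA 4.1. *Let $\beta=64n^516^n$. There are $g_1,\dots,g_n\in\Re^n$ such that $\sum_jg_jg_j^T\preceq\hat Q$ and*

$$u^T\hat Qu\le\beta\sum_{j\in\mathcal J}(g_j^Tu)^2$$

*whenever $\mathcal G,\mathcal J\subseteq\{1,\dots,n\}$, $|\mathcal J|=\dim\mathcal L_{\mathcal G}$, and $u\in\mathcal L_{\mathcal G}$.*

*Proof.* Let $\Gamma$ be an $n\times n$ standard Gaussian matrix, and let the columns of $U$ be an orthonormal basis of $\hat Q^{1/2}\mathcal L_{\mathcal G}$. Then $U^T\Gamma_{\mathcal J}$ is a square standard Gaussian matrix. If its smallest singular value is at most $\alpha$, some column is within $\sqrt n\,\alpha$ of the span of the others. This has probability at most $n^{3/2}\alpha$.

Take $\alpha=n^{-3/2}4^{-n-1}$. There are at most $4^n$ pairs $(\mathcal G,\mathcal J)$, and $\|\Gamma\|_F>2n$ has probability at most $1/4$. So with probability at least $1/2$ none of these events occurs. We may then take $g_j=\hat Q^{1/2}\Gamma_j/(2n)$. ∎

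Let the first $n$ columns of $V$ be $g_j/\sqrt\tau$, with $E_{jj}^2=\tau$. Represent $Q-\sum_jg_jg_j^T\succeq0$ by $n$ further columns, with $E_{jj}^2=\tau/2$. Fix $d$, and let $\mathcal N$ and $\mathcal J$ index the nonbasic entries of $u$ and $z$.

By Lemma 4.1 with $\mathcal G=\{1,\dots,n\}$, the coordinates $z_1,\dots,z_n$ determine a vector of $\ker\tilde A$. Each of them is a linear function of nonbasic coordinates with $\tilde d_i^{-2}\ge\tau$. Since the nonbasic coordinates are independent, all of them have $\tilde d_i^{-2}\ge\tau$. Thus $\mathcal J\subseteq\{1,\dots,n\}$, and $d_i^{-2}\ge\tau$ for $i\in\mathcal N$.

Let $\mathcal G$ be the complement of $\mathcal N$. The vector $u_{\mathcal N}$ takes all values on $\ker A$, so $A_{\mathcal G}$ contains a basis of $A$ and $\dim\mathcal L_{\mathcal G}=n-m-|\mathcal N|=|\mathcal J|$. Using this basis, we can extend any prescribed $u_{\mathcal N}$ to a vector of $\ker A$ of norm at most $\bar\chi_A\|u_{\mathcal N}\|$.

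Take $(u,z)\in\ker\tilde A$, write $\pi=\pi(u,z)$, and let $u'$ be this extension of $u_{\mathcal N}$. Then

$$\sum_j(g_j^Tu')^2\le u'^T\hat Qu'\le\tau\bar\chi_A^2\|u_{\mathcal N}\|^2\le\bar\chi_A^2\pi.$$

Lemma 4.1 applied to $u-u'\in\mathcal L_{\mathcal G}$ gives $\|\hat Q^{1/2}(u-u')\|\le\sqrt\beta(1+\bar\chi_A)\sqrt\pi$. Hence $u^T\hat Qu\le9\beta\bar\chi_A^2\pi$.

If $d_i^{-2}>\tau$, then no $z$-column is scanned after column $i$. So $u_i$ is determined by the entries $u_j$ with $j\in\mathcal N$ and $d_j\le d_i$. Extending these entries, with zeros on the rest of $\mathcal N$, shows that $u_i^2/d_i^2\le\bar\chi_A^2\pi$. By (14),

$$\|D^{-1}u\|^2+\|Ez\|^2\le u^T(Q+\tau I)u+n\bar\chi_A^2\pi\le(18\beta/\tau+n)\bar\chi_A^2\pi.$$

The theorem follows from (4). ∎

### 4.2. Proof of Theorem 2.3.

The first two lemmas hold for any $(A,Q)$ and any lifting. In them, $K=K(\tilde A,E)$.

LEMMA 4.2. *Let $d\in\Re^n_{++}$, and order $\{1,\dots,n\}$ in any way that makes $d$ nonincreasing. This order extends to a scan of all columns of $\tilde A$, nonincreasing in $\tilde d$, whose basis satisfies (4).*

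*Proof.* Approximate $d$ by vectors that decrease strictly in the given order. Along a subsequence, the MWB algorithm uses the same scan and hence the same basis. Pass to the limit in (4). ∎

LEMMA 4.3. *Let $\tau>0$ differ from all $E_{jj}^2$. There is a subspace $\mathcal K_\tau\subseteq\ker A$, equal to $\ker A$ for large $\tau$, such that every set $\mathcal N$ parametrizing $\mathcal K_\tau$ satisfies*

$$\tau\|u\|^2\le K\,u^TQu\qquad\text{if }Au=0\text{ and }u_{\mathcal N}=0, \tag{15}$$

$$u^TQu+\tau\|u\|^2\le K\tau\|u_{\mathcal N}\|^2\qquad\text{if }u\in\mathcal K_\tau. \tag{16}$$

*Proof.* Let $\mathcal C$ be the span of the $z$-columns with $E_{jj}^2<\tau$, and set $\mathcal K_\tau=\{u:\tilde A(u,0)\in\mathcal C\}$. By (3), this subspace lies in $\ker A$ and equals it for large $\tau$.

Apply Lemma 4.2 with $d=\tau^{-1/2}e$ and with $\mathcal N$ placed last. The $z$-columns scanned before the $u$-columns are those defining $\mathcal C$, and the other $z$-columns come after all $u$-columns. Since $\mathcal N$ parametrizes $\mathcal K_\tau$, the $u$-columns outside $\mathcal N$ are independent modulo $\mathcal C$ and span those in $\mathcal N$ modulo $\mathcal C$. So the nonbasic $u$-columns are exactly those in $\mathcal N$.

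For (15), use (4) with $z$ attaining (3). For (16), choose $z$ with $\tilde A(u,z)=0$ supported on the basic columns that span $\mathcal C$, and use (4) together with $u^TQu\le\|Ez\|^2$. ∎

We now construct the problem. Its flow conservation equations encode a polynomial with a root of multiplicity $k$. The Hessian is built from a point at distance $t$ from that root, where the polynomial equals $t^k$. This is close enough to a solution to keep $\chi$ small. A good lifting, however, would produce an exact root much closer than $t$ to that point.

Put $\delta=t^k$ and $\lambda=t-1$, and associate with four colors the vectors

$$\omega_1=(1,0),\qquad\omega_2=(0,1),\qquad\omega_3=(1,1),\qquad\omega_4=(\lambda,1).$$

Their norms lie in $[1,\sqrt2]$, and any two of them have a determinant of absolute value at least $3/4$.

The nodes are a root $\mathsf o$, the nodes $\mathsf a_1,\dots,\mathsf a_{k+1}$, and the nodes $\mathsf b_i,\mathsf c_i$ for $1\le i\le k$. There is one *source arc* $\mathsf o\to\mathsf a_1$, with color 1 and multiplier 1. For each $i\le k$ there are the six links in Table 4.1.

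TABLE 4.1

| Link | Color | Total multiplier |
|---|---|---|
| $\mathsf a_i\to\mathsf b_i$ | 2 | $-t^{i-1}$ |
| $\mathsf a_i\to\mathsf c_i$ | 3 | $t^{i-1}$ |
| $\mathsf b_i\to\mathsf a_{i+1}$ | 1 | $\lambda t^{i-1}$ |
| $\mathsf b_i\to\mathsf o$ | 4 | $-t^{i-1}$ |
| $\mathsf c_i\to\mathsf a_{i+1}$ | 1 | $t^{i-1}$ |
| $\mathsf c_i\to\mathsf o$ | 2 | $t^{i-1}$ |

A link with total multiplier $\alpha$ consists of two parallel arcs of its color, with multipliers $\alpha+2$ and $-2$. Thus there are $n=12k+1$ arcs, and every arc multiplier has absolute value in $[1,3]$. Let $A$ be the incidence matrix with the row of $\mathsf o$ deleted. It does not depend on $t$.

Let $Y\in\Re^{n\times2}$ have one row for each arc, equal to its multiplier times the vector of its color. Then $Y$ has rank 2 and $\|Y\|\le3\sqrt{2n}$. Regard the rows of $Y$ as an $\Re^2$-valued flow. By the table, the inflow at $\mathsf a_i$ is $t^{i-1}\omega_1$, and flow is conserved at every node except $\mathsf o$ and $\mathsf a_{k+1}$. The excess at $\mathsf a_{k+1}$ is $\delta\omega_1$.

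Let $\Pi$ be the orthogonal projector onto $\mathcal Y=\operatorname{range}Y$, and define

$$Q:=(1+\delta)I-\Pi,\qquad\text{so that}\qquad u^TQu=\operatorname{dist}(u,\mathcal Y)^2+\delta\|u\|^2. \tag{17}$$

Then $\kappa(Q)=1+t^{-k}$ and $\|Q\|\le2$.

LEMMA 4.4. *Let $v\in\mathcal Y$.*

(a) *For every set $\mathcal N$ of arcs there is $v'\in\mathcal Y$ with $v'_{\mathcal N}=0$ and $\|v-v'\|\le20\sqrt n\,\|v_{\mathcal N}\|$.*

(b) *There is a vector $q$, supported within the support of $v$, with $Aq=Av$ and $\|q\|\le\sqrt n\,\delta\|v\|$.*

*Proof.* Write $v=Y\xi$. If $\mathcal N$ is empty, take $v'=v$. If all arcs of $\mathcal N$ have color $i$, let $\xi'$ be the projection of $\xi$ onto $\omega_i^\perp$. Then $\|\xi-\xi'\|\le\|v_{\mathcal N}\|$, and we take $v'=Y\xi'$. If $\mathcal N$ contains two colors, the matrix formed by their vectors has norm at most 2 and determinant at least $3/4$ in absolute value. Hence $\|\xi\|\le4\|v_{\mathcal N}\|$, and we take $v'=0$. This proves (a).

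The vector $v$ is a signed flow from $\mathsf o$ to $\mathsf a_{k+1}$ whose value is $\delta$ times its entry on the source arc. If this value is zero, take $q=0$. Otherwise the support of $v$ contains an undirected path between the two nodes, and we let $q$ carry the same value along that path. ∎

LEMMA 4.5. *Let $0\le\zeta<t/(70\sqrt n)$. No subspace $\mathcal K\subseteq\ker A$ has both of the following properties:*

(i) *every set parametrizing $\mathcal K$ contains arcs of at least two colors;*

(ii) *$u^TQu\le\zeta^2\|u\|^2$ for all $u\in\mathcal K$.*

*Proof.* Suppose that $\mathcal K$ has both. By (i), $\dim\mathcal K\ge2$. By (ii) and (17), $\Pi$ is injective on $\mathcal K$. Hence $\mathcal K=\operatorname{range}Y'$ for a matrix $Y'\in\Re^{n\times2}$ with $\Pi Y'=Y$, and

$$\|Y'-Y\|\le\frac{\zeta}{\sqrt{1-\zeta^2}}\|Y\|\le5\sqrt n\,\zeta=:\nu<\frac t{14}.$$

Two rows of $Y'$ of the same color are linearly dependent, since otherwise their arcs would parametrize $\mathcal K$. For each color $i$, divide one row of that color by the multiplier of its arc. This gives a nonzero vector $\omega_i'$ with $\|\omega_i'-\omega_i\|\le\nu$, and every row of $Y'$ of color $i$ is a multiple of it.

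Write $[ij]=\det(\omega_i',\omega_j')$. This differs from $\det(\omega_i,\omega_j)$ by at most $2\sqrt2\nu+\nu^2\le3\nu$, so it is nonzero for $i\ne j$.

Since $AY'=0$, the rows of $Y'$ form a flow that is conserved at every node. Suppose that the inflow at $\mathsf a_i$ is $\alpha\omega_1'$. Conservation there forces the links to $\mathsf b_i$ and $\mathsf c_i$ to carry

$$\alpha\frac{[13]}{[23]}\,\omega_2'\qquad\text{and}\qquad\alpha\frac{[12]}{[32]}\,\omega_3'.$$

Take the determinant of the conservation equation at $\mathsf b_i$ with $\omega_4'$, and of the one at $\mathsf c_i$ with $\omega_2'$. It follows that the inflow at $\mathsf a_{i+1}$ is

$$\alpha\left(\frac{[13][24]}{[23][14]}+1\right)\omega_1'.$$

The source arc carries a nonzero flow, and no arc leaves $\mathsf a_{k+1}$. So the $k$th power of the factor in parentheses vanishes, and therefore

$$[13][24]+[23][14]=0.$$

For the unperturbed vectors, these four determinants are $1,-\lambda,-1,1$, and the same expression equals $-t$. Hence $t\le2(6\nu+9\nu^2)\le14\nu<t$, a contradiction. ∎

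*Proof of Theorem* 2.3. (a) Let $u=u(\mathcal F,j)$, and let $\mathcal N$ be the complement of $\mathcal F$. Problem (6) has a feasible point with entries in $\{0,\pm1\}$, given by a cycle through $j$. Hence $u^TQu\le2n$, so that $\|u-\Pi u\|\le\sqrt{2n}$ and $\|Qu\|\le2\sqrt n$.

Since $\|u_{\mathcal N}\|=1$, we have $\|(\Pi u)_{\mathcal N}\|\le1+\sqrt{2n}\le2\sqrt n$. Lemma 4.4(a) gives $v\in\mathcal Y$ with $v_{\mathcal N}=0$ and $\|u-v\|\le41n$. Take $q$ for this $v$ from Lemma 4.4(b). Then $v-q\in\mathcal L_{\mathcal F}$, so $u^TQ(v-q)=0$. As $Qv=\delta v$, we obtain

$$\delta\,u^Tv=u^TQq\le2n\delta\|v\|.$$

Therefore $\|v\|^2=u^Tv+(v-u)^Tv\le43n\|v\|$, and $\|u\|\le84n$.

(b) Suppose that $K=K(\tilde A,E)<K_0$. Choose $\tau\in(3K_0\delta,4K_0\delta)$ different from all $E_{jj}^2$. We show that $\mathcal K_\tau$ has both properties of Lemma 4.5.

Suppose that a parametrizing set $\mathcal N$ contains at most one color. Then some nonzero $v\in\mathcal Y$ vanishes on $\mathcal N$. With $q$ from Lemma 4.4(b), the vector $u=v-q$ satisfies $Au=0$ and $u_{\mathcal N}=0$. Since $n\delta\le(12k+1)4^{-k}\le1$, we have $\|q\|\le\sqrt\delta\|v\|\le\|v\|/8$. Thus $\|u\|\ge\frac78\|v\|>0$ and

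$$u^TQu\le\|q\|^2+\delta\|u\|^2\le3\delta\|u\|^2.$$

This contradicts (15), because $\tau>3K\delta$. So property (i) holds.

By (16), property (ii) holds with $\zeta^2=K\tau<4K_0^2\delta=t^2/(70^2n)$. This contradicts Lemma 4.5.

(c) Let $K$ belong to a lifting of $(A\Sigma,\Sigma Q\Sigma)$. Written in the original variables, Lemma 4.3 holds with $\Sigma^{-1}u$ in place of $u$ inside the norms. Absorbing a constant into $\tau$, we may assume that $\max_i\Sigma_{ii}=1$.

The underlying graph stays connected when any one node is removed, so any two arcs $i\ne j$ lie on a common cycle. Extend this cycle, with $j$ removed, to a spanning tree whose complement is $\mathcal N$. For large $\tau$, inequality (16) applied to the cycle gives $\Sigma_{ii}^{-2}\le K\Sigma_{jj}^{-2}$. Hence $\|u\|^2\le\|\Sigma^{-1}u\|^2\le K\|u\|^2$ for all $u$.

Consequently (15) holds as written, and $u^TQu\le K^2\tau\|u\|^2$ on $\mathcal K_\tau$. Choose an admissible $\tau\in(3K\delta,4K\delta)$. Property (i) follows as in (b), and property (ii) holds with $\zeta^2=4K^3\delta$. Lemma 4.5 forces $K^3\ge K_0^2$. ∎

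### 4.3. Proof of Theorem 3.2.

Let $\mathcal F$ be the greedy $Q$-basis. Put $\mathcal F_j=\mathcal F\cap\{1,\dots,j-1\}$ and $\rho_j=\rho(\mathcal F_j,j)$, and let $u^j=u(\mathcal F_j,j)$ when $\rho_j<\infty$.

LEMMA 4.6. *If $\|P\|\le\alpha_1$ and $d_j\|D^{-1}u^j\|\le\alpha_2$ for all $j\in\mathcal N$, where $\alpha_1,\alpha_2\ge0$, then $\Lambda\le n[1+(\alpha_1+\alpha_2)^2]$.*

*Proof.* For $j\in\mathcal N$ we have $u^j=u(\mathcal F,j)+Z_1a$ for some $a$. By $Q$-orthogonality and the rejection of $j$,

$$\rho(\mathcal F,j)+\|a\|^2=\rho_j\le d_j^{-2}.$$

Hence $R_{jj}\le1$ and $d_j\|D^{-1}u(\mathcal F,j)\|\le\alpha_2+\alpha_1$. The corresponding diagonal entry of $W$ is at most $1+(\alpha_1+\alpha_2)^2$. The diagonal entries belonging to $Z_1$ are at most $1+\alpha_1^2$. Finally, $\Lambda\le\operatorname{tr}W$. ∎

LEMMA 4.7. *Let $K=K(\tilde A,E)$ for some lifting, and let $1\le j\le n+1$. Every $u\in\ker A$ supported in $\mathcal F_j\cup\{j\}$ satisfies*

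$$\|D^{-1}u\|^2\le Ku_j^2/d_j^2+K(K-1)\,u^TQu,$$

*with the conventions $\mathcal F_{n+1}=\mathcal F$, $d_{n+1}=d_n$, and $u_{n+1}=0$.*

*Proof.* Put $d_i'=\sqrt K\,d_i$ for $i\in\mathcal F_j$, and $d_i'=\sqrt K\,d_j$ for all other $i$. Apply Lemma 4.2 to $d'$, with the elements of $\mathcal F_j$ first and in increasing order.

We claim that every $i\in\mathcal F_j$ is basic. Otherwise column $i$ is a combination of earlier basic columns. This gives $(u',z')\in\ker\tilde A$ with $u'\in\mathcal L_{\mathcal F_i\cup\{i\}}$, $u_i'=1$, and $\pi(u',z')=1/(Kd_i^2)$. By (3) and (4), $\rho_i\le\|Ez'\|^2\le d_i^{-2}$, which contradicts the acceptance of $i$.

Now let $z$ attain (3) for the given $u$. By the claim, $\pi(u,z)\le u_j^2/(Kd_j^2)+u^TQu$. So (4) gives

$$\|D^{-1}u\|^2/K+u^TQu\le u_j^2/d_j^2+K\,u^TQu,$$

which is the assertion. ∎

*Proof of Theorem* 3.2. Write $\chi=\chi(A,Q)$. Each $u^j$ is supported in $\{1,\dots,j\}$, so $d_j\|D^{-1}u^j\|\le\|u^j\|\le\chi$. The vectors $u^j/\sqrt{\rho_j}$ with $j\in\mathcal F$ and $\rho_j<\infty$ are $Q$-orthonormal. There are $|\mathcal F|-m\le r$ of them, so we may take them as the columns of $Z_1$. Since $d_j^2\rho_j>1$ for these indices, $\|P\|_F^2\le r\chi^2$. Lemma 4.6 yields

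$$\Lambda\le n[1+(1+\sqrt r)^2\chi^2]\le3n(r+1)\chi^2.$$

Next take any lifting. Lemma 4.7 with $j=n+1$ gives $\|P\|\le K$. For $j\in\mathcal N$ it gives $d_j^2\|D^{-1}u^j\|^2\le K+K(K-1)=K^2$. By Lemma 4.6, $\Lambda\le n(1+4K^2)\le5nK^2$, and we take the infimum over liftings. ∎

### 4.4. Proof of Theorem 3.5.

We first verify (12). The pair $(\hat u,\hat v)=(D^{-1}(\Delta x-\bar u),D(\Delta s-\bar v))$ lies in $\mathcal H$, with $\hat v_{\mathcal F}=g_{\mathcal F}-P\xi_1-T\xi_2$ and $\hat u_{\mathcal N}=\xi_2$. By (8) and (9),

$$f_1=P^T\hat v_{\mathcal F}-\xi_1,\qquad f_2=g_{\mathcal N}+T^T\hat v_{\mathcal F}-\xi_2-R\xi_2.$$

Substituting in (10), we find

$$\hat u_{\mathcal F}+\hat v_{\mathcal F}=g_{\mathcal F}+Pf_1,\qquad\hat u_{\mathcal N}+\hat v_{\mathcal N}=g_{\mathcal N}-f_2.$$

Hence $D^{-1}\Delta x+D\Delta s=h+(Pf_1,-f_2)$. Multiplication by $(XS)^{1/2}$ gives the equation in (12), with $p$ as in (13). The equations (11) hold by construction.

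Since $\|p\|_\infty\le\sqrt{n\mu\Lambda}\,\|f\|$, step 2 stops at the latest when

$$\|f\|\le\frac{\gamma\sigma\sqrt\mu}{4\sqrt{n\Lambda}}. \tag{18}$$

It remains to bound the initial residual. The direction $\eta(w^*-w^0)$ solves (11). Let $\hat u^*=\eta D^{-1}(x^*-x^0)$ and $\hat v^*=\eta D(s^*-s^0)$. By Assumption 1 and Proposition 3.4,

$$\|\hat u^*\|+\|\hat v^*\|\le\frac{\eta(s^Tx^0+x^Ts^0)}{\sqrt{(1-\gamma)\mu}}=\mathcal O(n\sqrt\mu).$$

The pair $(\hat u^*-D^{-1}\bar u,\hat v^*-D\bar v)$ lies in $\mathcal H$, and $\bar u_{\mathcal N}$ and $\bar v_{\mathcal F}$ vanish. So (10) gives

$$D^{-1}\bar u+D\bar v=(\hat u^*_{\mathcal F},\hat v^*_{\mathcal N})-M(\hat v^*_{\mathcal F},\hat u^*_{\mathcal N}).$$

By Lemma 3.1, this vector has norm $\mathcal O(n\Lambda\sqrt\mu)$. Also $\|h\|\le2n\mu/\sqrt{(1-\gamma)\mu}$ and $\|D^{-1}Z\|\le\sqrt\Lambda$. The initial residual $Z^TD^{-1}g$ therefore has norm $\mathcal O(n\Lambda^{3/2}\sqrt\mu)$, and reducing it by a factor $\mathcal O(n^{3/2}\Lambda^2)$ achieves (18).

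After $i$ iterations, the residual norm is at most $2\sqrt\Lambda\,(1-1/\psi)^i$ times its initial value, where $\psi=(\Lambda+1)/2$ for SD and $\psi=(\sqrt\Lambda+1)/2$ for CG [8, (44) and Table 3.1]. The stated iteration counts follow. ∎

## 5. Concluding remarks.

We have determined the optimal exponent of $\kappa(Q)$ for the MWB preconditioner of the ANE under the best factorization. We have also shown that every separable reformulation can be arbitrarily ill conditioned while a greedy rule applied directly to $(A,Q)$ remains well conditioned. The bad scalings are not extreme ones. The proof of Theorem 2.3(b) needs only scalings arbitrarily close to $d^*=(7K_0\delta/2)^{-1/2}e$, which does not depend on the lifting. For suitable $b$ and $c$, this is the scaling at a point of the central path.

Our results concern condition numbers and do not compare arithmetic costs. In exact arithmetic CG terminates finitely, so Theorem 2.3 is not a lower bound on its iteration count. The new preconditioner needs a Cholesky factor of order up to $r$, which makes it most natural when $r$, or the number of superbasic variables, is small. For network flows with diagonal $Q$, the basis of the ANE is cheaper to use. Moreover, when a good factorization is known, the bound of Theorem 3.2 may exceed $\varphi_{\tilde A}^2$, although by a factor of at most $3n(r+1)$.

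Two questions remain open. The first is whether the factor $2^{\mathcal O(n)}$ in Theorem 2.2 can be made polynomial. The second is whether the gap of Theorem 2.3 occurs in portfolio models, where $Q$ is a diagonal matrix plus a positive semidefinite matrix of fixed rank and there is a single budget constraint.
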